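# PARALLEL UNMASKING WITH ANY VOCABULARY: EXACT MINIMAX BATCHING FROM BINARY TARGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion language model saves calls by sampling several tokens independently, which loses the dependence among them. The best worst-case error of a $K$-call plan for $n$ tokens, relative to the smaller of total and dual total correlation, was recently determined under a condition that requires at least $n-1$ symbols. We remove this condition. For every length and call budget, the exact value is the same on every vocabulary, including the binary one. It also binds deterministic decoders that adapt both batch sizes and positions, which is new even for large vocabularies. The proof replaces Reed–Solomon codes by biased bits whose dependence is carried by one rare string. The exact value for observable random schedules becomes vocabulary-free as well. For hidden random schedules, we solve the open three-bit game. When $\log n\ll K\ll n$, we show that hiding the schedule lowers the leading worst-case error by less than 14%.

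## 1 INTRODUCTION

Masked diffusion decoders commit a batch of tokens after each model call. The tokens of a batch are drawn independently, so even an exact model produces the wrong joint law. A decoder that does not know where the dependence lies must size its batches against every possible target. A small vocabulary allows fewer targets and might therefore allow a better plan. For $n$ tokens, $K$ calls and $q$ symbols, what is the best guarantee, and does it depend on $q$?

Earlier work bounds batching error by total correlation (TC), dual total correlation (DTC) and finer dependence profiles (Li & Cai, 2025; Lavenant & Zanella, 2025; Chen et al., 2026; Zhao & Cai, 2026; Wainwright, 2026; Secchi & Zanella, 2026). For particular families of targets there are lower bounds against adaptive decoders (Wen et al., 2026) and separations due to randomization (Li et al., 2026; Wu, 2026). The closest result is Theorem 4.2 of Anonymous (2026), which finds the exact minimax coefficient $R_{n,K}$ of deterministic schedules. Its upper bound holds on every alphabet. Its converse uses Reed–Solomon codes and needs a field with at least $n-1$ elements, as do its extensions to adaptive and observably randomized schedules. For any fixed vocabulary, it therefore covers only finitely many lengths. When the random schedule is hidden, that paper proves a lower bound only for three tokens and places the binary value between $0.4569\ldots$ and $1/2$.

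Our starting point is that a relative guarantee can be tested on a rare event. Take bits that equal one with probability $\epsilon$ and are independent in groups of $k$, and give the all-ones string probability of order $\epsilon^k$. A sequential decoder starts to recognize this string after $k$ ones. A batch that runs $d$ positions past that point underestimates its probability by a factor of order $\epsilon^d$. As $\epsilon\to0$, the error and both dependence measures have the same proportions as for a Reed–Solomon code of dimension $k$.

We make three contributions.

- **The exact limit on every vocabulary.** The deterministic value is $R_{n,K}$ for all $q\ge2$ (Theorem 4.2). The exact values for sequential blocks and for observable random schedules also hold for all $q\ge 2$.
- **A converse for adaptive batch sizes.** No deterministic rule for choosing sizes and positions from the model's predictions beats $R_{n,K}$. For $\log n\ll K\ll n$, this doubles the lower bound previously available on large alphabets.
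- **Limits for hidden schedules.** The three-bit value is exactly the root of $2^{1-\rho}=1+\rho$. For $\log n\ll K\ll n$ and every $q$, the hidden-schedule value lies asymptotically between $0.86$ and $1$ times $\log(n/K)/K$.

## 2 Background and Motivation

**Codes cannot supply the exact binary converse.** The known hard targets are uniform on codes in which any $k$ coordinates are independent and determine the rest. These laws realize the extreme average-entropy profiles (Chen et al., 2009), and Chen et al. (2026) applied them to unmasking. Four fair bits cannot have this property with $k=2$ (Abbe & Spirkl, 2019, Lemma 8).

**Biased bits are less constrained.** For small $\epsilon$, $k$-wise independent Bernoulli$(\epsilon)$ variables can all equal one with probability $\epsilon^k$ (Benjamini et al., 2012; see also Peled et al., 2011). Our targets are full-support variants of these known laws. What we add is their information profile and its consequences for batching.

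**One path suffices to defeat adaptation.** On a code, the revealed symbols are random, so a deterministic decoder can use them to randomize its batch sizes. Our converse examines only the run in which every revealed symbol is one. On that run a deterministic decoder follows a single schedule.

## 3 From rare events to information jumps

Fix $n\ge3$, $1\le K\le n$, an alphabet $\mathcal X$ of size $q\ge2$, and a law $p$ on $\mathcal X^n$. Logarithms are natural. We follow the framework of Anonymous (2026).

**Schedules and loads.** A schedule $\mathcal N$ is a sequence $1=N_1<\dots<N_{K+1}=n+1$. Its batch $a$ contains the reveal ranks $N_a,\dots,N_{a+1}-1$. For $1\le i<n$ with $N_a\le i<N_{a+1}$, define the load and weight
$$d_{\mathcal N}(i)=N_{a+1}-i-1,\qquad w_i=\min\{i,n-i\}.$$
With $\lambda$ ranging over laws on $K$-batch schedules, put
$$M_{\mathcal N}=\max_i\frac{d_{\mathcal N}(i)}{w_i},\qquad R_{n,K}=\min_{\mathcal N}M_{\mathcal N},\qquad R^{\rm lab}_{n,K}=\min_\lambda\max_i\frac{\mathbb E_\lambda d_{\mathcal N}(i)}{w_i}.\tag{1}$$
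Splitting a batch never raises a load, so allowing fewer than $K$ batches changes neither minimum. Anonymous (2026, Theorems 4.4 and 5.1) computes $R_{n,K}$ and an optimal schedule in $O(K\log n)$ operations. That paper also proves, for $\log n\ll K\ll n$,
$$R_{n,K}=(2+o(1))\frac{\log(n/K)}K,\qquad R^{\rm lab}_{n,K}=(1+o(1))\frac{\log(n/K)}K.\tag{2}$$

**Policies and their losses.** A $K$-call policy $\mathcal A$ first draws a seed $\omega$ whose law does not depend on $p$. In each round it receives the exact conditional law of every masked coordinate given the revealed values. It selects a nonempty set of masked positions, using the seed and everything it has seen. These positions are sampled independently from their conditionals and never revised. Every run must finish within $K$ rounds.

Let $Q_\omega$ be the output law given the seed. The *labelled* and *output* losses are
$$E_{\mathcal A}(p)=\mathbb E_\omega D_{\rm KL}(p\|Q_\omega),\qquad \widetilde E_{\mathcal A}(p)=D_{\rm KL}(p\|\mathbb E_\omega Q_\omega).$$
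Convexity gives $\widetilde E_{\mathcal A}\le E_{\mathcal A}$. We identify a schedule $\mathcal N$, or a schedule law $\lambda$, with the policy that applies it to an independent uniform order of the positions.

**Dependence and its jumps.** Write
$$\mathrm{TC}=\sum_rH(X_r)-H(X),\qquad \mathrm{DTC}=H(X)-\sum_rH(X_r\mid X_{-r}),$$
and $\Delta(p)=\min\{\mathrm{TC},\mathrm{DTC}\}$. The worst-case risks over non-product laws on $\mathcal X^n$ are
$$V_q(\mathcal A)=\sup_p\frac{E_{\mathcal A}(p)}{\Delta(p)},\qquad \widetilde V_q(\mathcal A)=\sup_p\frac{\widetilde E_{\mathcal A}(p)}{\Delta(p)}.$$
Let $h_s$ be the average entropy of $s$ coordinates. The jump $\delta_i=2h_i-h_{i-1}-h_{i+1}$ is an average of conditional mutual informations, so it is nonnegative.

**Lemma 3.1** (Profile identities; Chen et al., 2026; Anonymous, 2026, Lemma 3.1)**.**
$$E_{\mathcal N}=\sum_{i=1}^{n-1}d_{\mathcal N}(i)\delta_i,\qquad \mathrm{TC}=\sum_{i=1}^{n-1}(n-i)\delta_i,\qquad \mathrm{DTC}=\sum_{i=1}^{n-1}i\delta_i.$$

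Since $\sum_iw_i\delta_i\le\Delta$, these identities give the known upper bound
$$\widetilde V_q(\lambda)\le V_q(\lambda)\le\max_i\mathbb E_\lambda d_{\mathcal N}(i)/w_i.\tag{3}$$

**Binary targets with one dominant jump.** For $1\le k<n$ and $0<\epsilon\le1/2$, put $\ell=\log(1/\epsilon)$ and $\eta=16^{-n}\epsilon^k$. Define $p_{k,\epsilon}$ on $\{0,1\}^n$ by its moments:
$$\Pr(X_i=1\text{ for all }i\in S)=\epsilon^{|S|}+\eta\,\mathbf 1\{|S|>k\},\qquad S\subseteq[n].\tag{4}$$

**Lemma 3.2** (Rare-event realization)**.** Equation (4) defines an exchangeable law with full support. Any $k$ coordinates are independent Bernoulli$(\epsilon)$ variables, and
$$\bigl|\delta_i(p_{k,\epsilon})/\eta-\ell\,\mathbf 1\{i=k\}\bigr|\le16n\qquad(1\le i<n).\tag{5}$$

Both lemmas are proved in Appendix A. For $q>2$, we place binary targets on two of the symbols.

## 4 Exact deterministic limits on every alphabet

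**Policies with deterministic sizes.** Let $\mathfrak D_{n,K}$ consist of the $K$-call policies of either of two kinds:

(a) The sizes follow a fixed schedule. The positions may be adaptive and random.

(b) The seed only permutes the position labels. A deterministic rule then chooses both sizes and positions adaptively.

The second kind includes confidence and entropy thresholds computed from the conditionals and capped at $K$ calls.

**The all-ones run.** Fix a policy and $\epsilon$. Run the policy with seed $\omega$ on the product law Bernoulli$(\epsilon)^{\otimes n}$, and suppose that every draw equals one. Call the resulting schedule $\mathcal N_\omega$. It does not depend on $k$. This adapts the shadow execution of Anonymous (2026, Appendix F.6), which feeds the policy uniform field symbols.

**Lemma 4.1** (Cost of the all-ones run)**.** For every $K$-call policy and every $1\le k<n$,
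$$\frac{E_{\mathcal A}(p_{k,\epsilon})}{\Delta(p_{k,\epsilon})}\ge\frac{\ell\,\mathbb E_\omega d_{\mathcal N_\omega}(k)-4n}{\ell\,w_k+8n^3}.\tag{6}$$
If $\mathcal N_\omega$ does not depend on $\omega$, the same bound holds for $\widetilde E_{\mathcal A}$.

The proof is in Appendix B.

**Theorem 4.2** (Exact limit without a vocabulary condition)**.** For every $n\ge3$, $1\le K\le n$ and $q\ge2$,
$$\boxed{\ \min_{\mathcal A\in\mathfrak D_{n,K}}V_q(\mathcal A)=\min_{\mathcal A\in\mathfrak D_{n,K}}\widetilde V_q(\mathcal A)=R_{n,K}.\ }\tag{7}$$
Every schedule satisfies $V_q(\mathcal N)=\widetilde V_q(\mathcal N)=M_{\mathcal N}$, so a fixed schedule attains both minima. Exchangeable binary targets suffice for all the lower bounds.

*Proof.* Let $\mathcal A\in\mathfrak D_{n,K}$. Its schedule $\mathcal N_\omega$ does not depend on $\omega$. For kind (a) this is the definition. For kind (b) it holds because the product law and the all-ones string are invariant under permutations.

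For each $\epsilon$, Eq. (1) supplies an index $k$ with $d_{\mathcal N_\omega}(k)\ge R_{n,K}w_k$. Some index recurs along a sequence $\epsilon\to0$. Along it $\ell\to\infty$, so Lemma 4.1 gives $V_q(\mathcal A)\ge\widetilde V_q(\mathcal A)\ge R_{n,K}$.

For a fixed schedule, choosing $k$ to attain $M_{\mathcal N}$ gives $\widetilde V_q(\mathcal N)\ge M_{\mathcal N}$. Equation (3) supplies the matching upper bounds. ∎

For instance, $R_{10,5}=2/3$ was known to be the limit for ten tokens and five calls on nine or more symbols. It is already the limit on two.

**Corollary 4.3** (Bits decide every linear profile inequality)**.** If $\sum_ic_i\delta_i(p)\ge0$ for all exchangeable binary laws, then it holds on every finite alphabet.

*Proof.* Applying the inequality to $p_{k,\epsilon}$ with $\epsilon\to0$ forces $c_k\ge0$ for each $k$. ∎

In particular, the best constants in $E_\lambda\le A\,\mathrm{TC}$ and $E_\lambda\le B\,\mathrm{DTC}$ do not depend on $q$.

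**Corollary 4.4** (Sequential blocks)**.** Suppose blocks of lengths $n_r\ge3$ are generated in a fixed sequence, each with a deterministic $K_r$-batch schedule and a uniform internal order. For every $q\ge2$, the minimax coefficient of either loss is $\max_rR_{n_r,K_r}$.

*Proof.* The upper bound holds on all alphabets (Anonymous, 2026, Corollary 4.5). For the lower bound, apply Theorem 4.2 in a maximizing block and make all other coordinates constant. ∎

**Targets with large error.** Our exact converse takes a limit in which $\Delta\to0$. In the regime of Eq. (2), binary targets also force the leading constant while the error itself diverges.

**Theorem 4.5** (Binary codes with diverging error)**.** Let $\log n\ll K\ll n$. There is a sequence $\theta_n\to0$ with the following property. For every $K$-batch schedule, the uniform law $p$ on some binary linear code satisfies
$$E_{\mathcal N}(p)\ge(1-\theta_n)R_{n,K}\,\Delta(p)\qquad\text{and}\qquad E_{\mathcal N}(p)\ge1/\theta_n.$$

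The proof is in Appendix C.

## 5 Randomized schedules on every alphabet

### 5.1 Labelled risk: the same finite game

**Theorem 5.1** (Exact labelled value)**.** For every $q\ge2$, the minimum of $V_q(\mathcal A)$ over all $K$-call policies is $R^{\rm lab}_{n,K}$. A schedule law drawn in advance attains it.

*Proof.* For each $\epsilon$, the law of $\mathcal N_\omega$ competes in Eq. (1). Hence some $k$ has $\mathbb E_\omega d_{\mathcal N_\omega}(k)\ge R^{\rm lab}_{n,K}w_k$. Apply Eq. (6) along a sequence $\epsilon\to0$ on which $k$ is constant. Equation (3) gives attainment. ∎

By Eq. (2) and Theorem 4.2, when $\log n\ll K\ll n$, random batch sizes asymptotically halve the risk of the best deterministic adaptive decoder on every vocabulary.

### 5.2 Output risk when the schedule is hidden

Define $R^{{\rm out},(q)}_{n,K}=\inf_\lambda\widetilde V_q(\lambda)$, which is at most $R^{\rm lab}_{n,K}$. On particular targets, controlling the output loss takes far fewer rounds than controlling the labelled loss (Wu, 2026). In the worst case, the gain from hiding is small.

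**Theorem 5.2** (Limited gain from hiding)**.** Let $q\ge2$ and $Y=\log(1+\lfloor n/2\rfloor/K)-1$. If $Y>0$, then
$$R^{{\rm out},(q)}_{n,K}\ge\Bigl(\frac12+\frac1{4\log2}\Bigr)\frac{Y^2}{(K+1+Y)\log(1+n/K)}.\tag{8}$$
Consequently, for $\log n\ll K\ll n$,
$$(0.8606-o(1))\,R^{\rm lab}_{n,K}\le R^{{\rm out},(q)}_{n,K}\le R^{\rm lab}_{n,K}.$$

Mixing cannot cancel probability placed outside the target's support. Appendix D measures this probability using common bits for the early batches and a forbidden string for the late ones.

For $(n,K)=(3,2)$ and $q=2$, Anonymous (2026, Theorem 5.2) proves that the value lies in $[\rho,1/2]$, where $2^{1-\rho}=1+\rho$. We show that the lower end is the answer.

**Theorem 5.3** (Exact three-bit value)**.**
$$\boxed{\ R^{{\rm out},(2)}_{3,2}=\rho=0.45699\ldots\ }\tag{9}$$
The unique optimal law uses sizes $(1,2)$ with probability $\rho$ and sizes $(2,1)$ otherwise.

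At this weight, convexity alone bounds the loss by $(1-\rho)\,\mathrm{DTC}$. Appendix E isolates the excess over $\rho$ for each pair of bits and charges it to the three conditional mutual informations.

## 6 Conclusion

The exact limits of deterministic and labelled randomized batching do not depend on the vocabulary, and deterministic adaptation does not improve them. These results concern irrevocable decoding with exact conditionals and a call budget enforced on every run. For hidden schedules, two questions remain open: the leading constant within $[0.8606,1]$, and the three-token value on larger alphabets.

## A PROFILE IDENTITIES AND THE BINARY TARGETS

Throughout the appendices, $\phi(a,b)=a\log(a/b)-a+b$. We use
$$D_{\rm KL}(P\|Q)=\sum_x\phi(P(x),Q(x)),\qquad 0\le\phi(a,b)\le(a-b)^2/b.\tag{10}$$

### A.1 Proof of Lemma 3.1

We recall the known argument. Put $g_j=h_j-h_{j-1}$, so that $\delta_i=g_i-g_{i+1}$. By the chain rule, rank $j$ in batch $a$ contributes $g_{N_a}-g_j=\sum_{i=N_a}^{j-1}\delta_i$ to $E_{\mathcal N}$. Summing over $j$ counts $\delta_i$ exactly $d_{\mathcal N}(i)$ times. The other identities follow from $\mathrm{TC}=\sum_j(g_1-g_j)$ and $\mathrm{DTC}=\sum_j(g_j-g_n)$. ∎

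### A.2 Proof of Lemma 3.2

By inclusion–exclusion, Eq. (4) determines a unique exchangeable signed measure $p$ of total mass one. Let $\mu=\text{Bernoulli}(\epsilon)^{\otimes n}$. If $|S|=s$ and $x\in\{0,1\}^S$ has $j$ ones, the marginal on $S$ is
$$p_S(x)=\mu_S(x)+\eta\,c_{s,j},\qquad c_{s,j}=\sum_{l=0}^{s-j}(-1)^l\binom{s-j}{l}\mathbf 1\{j+l>k\}.$$
For $s\le k$ every $c_{s,j}$ vanishes, which proves the independence claim. For $s>k$ there are three cases.

- If $j=s$, then $c_{s,j}=1$.
- If $k<j<s$, then $c_{s,j}=0$.
- If $j\le k$, then $|c_{s,j}|\le2^n$ and $\mu_S(x)\ge2^{-n}\epsilon^k$. Hence $|\eta c_{s,j}|\le4^{-n}\mu_S(x)$.

Thus every cell has positive mass.

Let $T_s=D_{\rm KL}(p_S\|\mu_S)$. The one-coordinate marginals of $p$ and $\mu$ agree, so $T_s=sh_1-h_s$ and $\delta_i=T_{i+1}-2T_i+T_{i-1}$. For $s\le k$ we have $T_s=0$.

For $s>k$, Eq. (10) shows that the cells with $j\le k$ contribute between $0$ and $2^n\cdot2^n\eta\cdot4^{-n}=\eta$ in total. The all-ones cell contributes
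$$\eta\log(1+\eta\epsilon^{-s})+\bigl[\epsilon^s\log(1+\eta\epsilon^{-s})-\eta\bigr],$$
where the bracket lies in $[-\eta,0]$. Moreover,
$$(s-k)\ell-n\log16\le\log(1+\eta\epsilon^{-s})\le(s-k)\ell+\log2.$$
Therefore $|T_s/\eta-(s-k)_+\ell|\le n\log16+1\le4n$ for all $s$. The second difference of $(s-k)_+$ at $i$ is $\mathbf 1\{i=k\}$, which gives Eq. (5). ∎

## B THE ADAPTIVE CONVERSE

We prove Lemma 4.1. Fix $k$ and $\omega$, and write $p=p_{k,\epsilon}$. Let $a$ be the batch of $\mathcal N_\omega$ with $N_a\le k<N_{a+1}$, and put $d=d_{\mathcal N_\omega}(k)$.

While fewer than $k$ coordinates are revealed, every conditional under $p$ is exactly Bernoulli$(\epsilon)$, as it is under the product law. Batch $a$ is chosen after $N_a-1<k$ reveals. By induction, the all-ones runs on the two targets therefore select the same first $a$ batches. These batches contain $N_{a+1}-1=k+d$ positions, each drawn as a one with probability $\epsilon$. Hence
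$$Q_\omega(1^n)\le\epsilon^{k+d}.\tag{11}$$

Let $Q$ be any law satisfying Eq. (11). Keep only the all-ones term of Eq. (10). Since $p(1^n)\ge\eta$,
$$D_{\rm KL}(p\|Q)\ge p(1^n)\Bigl(\log\frac{\eta}{\epsilon^{k+d}}-1\Bigr)_+\ge\eta\,(d\ell-4n).\tag{12}$$
Lemmas 3.1 and 3.2 give $\Delta(p)\le\eta(w_k\ell+8n^3)$. Averaging Eq. (12) over $\omega$ proves Eq. (6). If $\mathcal N_\omega$ is constant, the mixture $\mathbb E_\omega Q_\omega$ also satisfies Eq. (11), which proves the output bound. ∎

## C BINARY CODES WITH DIVERGING ERROR

We prove Theorem 4.5. All limits below are uniform in the schedule. Put $L=\log(n/K)$, $A=\lceil K/\sqrt L\rceil=o(K)$ and $R'=R_{n,K+2A}$. Equation (2) gives $R'=(1+o(1))R_{n,K}\to0$.

Add the batch starts $2,\dots,A$ and $n-A+1,\dots,n$ to $\mathcal N$. The refined schedule has at most $K+2A$ batches. Its loads are no larger than those of $\mathcal N$, and they vanish wherever $w_i<A$. Hence some index $u$ has $w_u\ge A$ and $d_{\mathcal N}(u)\ge R'w_u$.

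Let $b=\lceil R'w_u\rceil\le d_{\mathcal N}(u)$. Then $b\ge(2-o(1))\sqrt L\to\infty$ and $b=o(w_u)$. By Lemma 3.1, every target satisfies
$$E_{\mathcal N}\ge\sum_{j=0}^{b-1}(b-j)\delta_{u+j}=(b+1)h_u-b\,h_{u-1}-h_{u+b}.\tag{13}$$

Set $m=\lceil\log_2(b+1)\rceil$ and $k=u+m$, so that $k<n$ for large $n$. Let $p$ be uniform on a uniformly random $k$-dimensional subspace of $\mathbb F_2^n$. In bits, the entropy of a coordinate set is the rank of the projection onto it. Thus $h_{u-1}\le(u-1)\log2$ and $h_{u+b}\le k\log2$.

The rank deficiency on a set of size $u$ is at most the number of nonzero dual codewords supported there. The expected number of these is
$$(2^u-1)\frac{2^{n-k}-1}{2^n-1}\le2^{-m}.$$
So $\mathbb Eh_u\ge(u-2^{-m})\log2$. By Eq. (13), some code has $E_{\mathcal N}\ge(b-m-1)\log2\to\infty$.

Every code of dimension $k$ has $\mathrm{DTC}\le k\log2$ and $\mathrm{TC}\le(n-k)\log2$. Hence $\Delta\le(w_u+m)\log2$, and
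$$\frac{E_{\mathcal N}}{\Delta}\ge\frac{b-m-1}{w_u+m}=(1-o(1))R_{n,K}.\qquad∎$$

## D A LOWER BOUND FOR HIDDEN SCHEDULES

We prove Theorem 5.2. Fix $\lambda$ and put $V=\widetilde V_q(\lambda)$.

### D.1 Two families of targets

Let $B=\{1,\dots,m\}$. Let $\alpha_m$ be the probability that the first batch meeting $B$ contains at least two of its elements. Define $\beta_m$ in the same way for the last such batch. We claim that
$$\alpha_m\le2V\log2,\qquad\beta_m\le V.\tag{14}$$
This is trivial for $m=1$. For $m\ge2$ we extend the three-bit targets of Anonymous (2026, Appendix H), keeping the coordinates outside $B$ constant. Both arguments use $D_{\rm KL}(p\|Q)\ge-\log Q(\operatorname{supp}p)$.

First let the coordinates in $B$ copy one fair bit, so that $\Delta=\log2$. Two of them drawn together in the first batch meeting $B$ disagree with probability $1/2$. Thus
$$V\log2\ge-\log(1-\alpha_m/2)\ge\alpha_m/2.\tag{15}$$

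Next let $\mu=\text{Bernoulli}(\epsilon)^{\otimes m}$ with $\epsilon<1/2$, and give $B$ the law $p(x)=\mu(x)-(-1)^{m-|x|}\epsilon^m$. Its proper marginals equal those of $\mu$, and $p(1^m)=0$. Equation (10) gives $\mathrm{TC}=\epsilon^m+O_m(\epsilon^{m+1})$. If the last batch meeting $B$ contains at least two of its elements, all of $B$ is sampled from $\mu$. The forbidden string is therefore produced with probability at least $\beta_m\epsilon^m$. Letting $\epsilon\to0$ gives $V\ge\beta_m$.

### D.2 Summing over scales

The ranks of $B$ form a uniform $m$-subset of $[n]$. Its minimum equals $j$ with probability $f_m(j)=\binom{n-j}{m-1}/\binom nm$. Let $s(j)$ be the last rank in the batch containing $j$. Given the schedule, the probability that $j$ is a rank of $B$ and all its other ranks exceed $s(j)$ is $f_m(s(j))$. Hence
$$\alpha_m=\mathbb E_\lambda\sum_{j=1}^n\bigl[f_m(j)-f_m(s(j))\bigr].$$
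Use the weights $a_m=\binom nm\int_0^1x^{m-1}(1-x)^{n+K-m}\,dx$. The binomial theorem gives
$$\sum_{m=1}^na_mf_m(j)=\int_0^1(1-x)^{j+K-1}dx=\frac1{j+K}.$$
Summing over $j$ shows that $\sum_ma_m\le L_0:=\log(1+n/K)$. With Eq. (14),
$$2VL_0\log2\ge\mathbb E_\lambda\sum_{j=1}^n\Bigl[\frac1{j+K}-\frac1{s(j)+K}\Bigr].\tag{16}$$

We bound the right side by a harmonic estimate of the kind used in Anonymous (2026, Appendix G.1). The batches cut the first $\lfloor n/2\rfloor$ ranks into $K_1\le K$ intervals. For such an interval $[u,v]$, put $y=\log\frac{v+K}{u+K}$. Its contribution to Eq. (16) is at least
$$\sum_{j=u}^{v-1}\frac1{j+K}-\frac{v-u}{v+K}\ge y-1+e^{-y}\ge\frac{y^2}{2+y}.$$
The last step uses $e^{-y}\ge(2-y)/(2+y)$. Since $y\ge\log\frac{v+K}{u-1+K}-\frac1K$, the values of $y$ sum to at least $Y$. Cauchy–Schwarz and then Jensen's inequality give
$$2VL_0\log2\ge\frac{Y^2}{2\,\mathbb EK_1+Y}.$$

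Reversing the ranks and using $\beta_m$ gives $VL_0\ge Y^2/(2\,\mathbb EK_2+Y)$, where $K_2$ counts the batches meeting the last $\lfloor n/2\rfloor$ ranks. As $K_1+K_2\le K+1$,
$$2(K+1+Y)\ge\Bigl(1+\frac1{2\log2}\Bigr)\frac{Y^2}{VL_0}.$$
This proves Eq. (8). For $\log n\ll K\ll n$, both $Y$ and $L_0$ equal $(1+o(1))\log(n/K)=o(K)$. The asymptotic statement then follows from Eq. (2). ∎

## E THE THREE-BIT OUTPUT GAME

We prove Theorem 5.3. Suppose sizes $(1,2)$ have probability $t$. Then $\alpha_3=1-t$ and $\beta_3=t$, so Eqs. (14) and (15) recover the lower bound $\max\{t,1-\log_2(1+t)\}$ of Anonymous (2026). This is at least $\rho$, with equality only at $t=\rho$.

From now on $t=\rho$, and $\widetilde E$ is the output loss. We must show $\widetilde E\le t\Delta$ for every law on $\{0,1\}^3$. Define
$$W(z)=\frac{tz}{tz+1-t},\qquad\kappa=1-2t,\qquad\nu=W(2)+t-1.$$
From $0.4569<t<0.4571$ we obtain
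$$0.085<\kappa<0.087,\quad 0.627<W(2)<0.628,\quad\nu>0.08,\quad W(2)+3\kappa<2t.\tag{17}$$

### E.1 Reduction to pairs

For $\{i,j,k\}=[3]$, put $c_{ij}=I(X_i;X_j\mid X_k)$. Let $P_2=\sum_{i<j}I(X_i;X_j)$ and $C_2=\sum_{i<j}c_{ij}$. Since $\delta_1=P_2/3$ and $\delta_2=C_2/3$,
$$3\,\mathrm{TC}=2P_2+C_2,\qquad3\,\mathrm{DTC}=P_2+2C_2.$$
Convexity and $t\ge1/3$ give $3\widetilde E\le tC_2+(1-t)P_2\le3t\,\mathrm{TC}$. It remains to prove $\widetilde E\le t\,\mathrm{DTC}$. If some bit is constant, then $\mathrm{TC}=\mathrm{DTC}$ and we are done. So assume every standard deviation $\sigma_i$ is positive.

Fix the order $(i,j,k)$. On the support of $p$, the two samplers have likelihood ratios $a$ and $1/z$ relative to $p$, where
$$a=\frac{p(x_k\mid x_i)}{p(x_k\mid x_i,x_j)},\qquad z=\frac{p_{ij}(x_i,x_j)}{p_i(x_i)p_j(x_j)}.$$
Concavity of the logarithm gives, for any $\theta\in(0,1)$,
$$-\log\Bigl(ta+\frac{1-t}z\Bigr)\le-\theta\log a+(1-\theta)\log z+\theta\log\frac\theta t+(1-\theta)\log\frac{1-\theta}{1-t}.$$
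Choose $\theta=W(\min\{z,2\})$. The right side becomes $-\theta\log a+t\log z+F(z)/z$, where
$$F(z)=\begin{cases}z\,[(1-t)\log z-\log(tz+1-t)],&0<z\le2,\\-\nu z\log(z/2),&z\ge2,\end{cases}\qquad F(0)=0.$$
Here $F(1)=0$, and $F(2)=0$ by the definition of $\rho$.

The weight $\theta\le W(2)$ depends only on $(x_i,x_j)$. Given that pair, the mean of $-\log a$ is a KL divergence and hence nonnegative. Thus $\mathbb E[-\theta\log a]\le W(2)c_{jk}$. Put $e_{ij}=\sum_{x_i,x_j}p_i(x_i)p_j(x_j)F(z)$. Convexity over the six orders gives
$$3\widetilde E\le tP_2+W(2)C_2+\sum_{i<j}e_{ij}.$$
We will prove that
$$e_{ij}\le\kappa C_2.\tag{18}$$
By Eq. (17), this yields $3\widetilde E\le tP_2+2tC_2=3t\,\mathrm{DTC}$.

### E.2 Scalar estimates

Let $G(z)=F(z)/(z-1)$ and $\Lambda(z)=z\log z/(z-1)$, extended by continuity. On $[0,1]$ we have $0\le\Lambda\le1$.

**Lemma E.1.**

(i) For $0\le z\le1$, $G(z)\ge\kappa\Lambda(z)$ and $G(z)\ge\kappa\min\{1,4z\}$.

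(ii) For $v,v'>0$ with $vv'\le1$, $G(1+v)+G(1+v')\le2\kappa(1-vv')$.

*Proof.* On $(0,2]$, differentiation gives $F'(1)=\kappa$, $F'(2)=-\nu$ and
$$F''(z)=\frac{(1-W(z))^2-t}{z},\qquad F'''(z)=\frac{t-J(W(z))}{z^2},\qquad J(x)=1-3x^2+2x^3.$$
The function $J$ decreases on $[0,1]$, with $J(t)<0.57$, $J(1/2)=1/2$ and $J(W(2))>0.31$. For $z\le1.18$ we have $W(z)\le1/2$, so $F'''(z)<0$. On $[1,2]$,
$$-0.12<t-0.57\le F'''\le(t-0.31)/1.18^2<0.12.$$
Below we use the fact that a third divided difference of $F$ equals $F'''(\xi)/6$ at an intermediate point $\xi$.

(i) The bound $\log(tz+1-t)\ge t\log z$ gives $F(z)\le\kappa z\log z$, which is the first claim. On $(0,1)$ we have $G''(z)=2F[1,z,z,z]<0$, so $G$ is concave. The second claim follows from $G(0)=0$, $G(1)=\kappa$ and
$$G(1/4)=\tfrac13[\log(4-3t)-t\log4]>0.11>\kappa.$$

(ii) Write $\gamma(v)=G(1+v)$. On $[0,1]$ we have $\gamma(v)=(1-v)\Gamma(v)$ with $\Gamma(v)=-F[1,2,1+v]$. This function satisfies $\Gamma(0)=\kappa$, $\Gamma(1)=\nu$ and $|\Gamma'|\le0.12/6=0.02$. By Eq. (17), on $[0,1]$,
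$$\gamma(v)\le\kappa(1-v^2),\qquad|\gamma'(v)|\le\kappa+0.04\le2\kappa,\qquad\gamma(v)\le\nu(1-v)\Bigl(1+\frac{1-v}4\Bigr).\tag{19}$$
If $v,v'\le1$, the first bound and $v^2+v'^2\ge2vv'$ prove the claim.

For $0<x\le1$, the inequality $\log y\ge2(y-1)/(y+1)$ for $y\ge1$ and the third bound in Eq. (19) give
$$\gamma(1/x)=-\nu(1+x)\log\frac{1+x}{2x}\le-\nu(1-x)\Bigl(1+\frac{1-x}{1+3x}\Bigr)\le-\gamma(x).$$
In the remaining case we may assume $v'>1$, so $v\le1/v'<1$. Then
$$\gamma(v)+\gamma(v')\le\gamma(v)-\gamma(1/v')\le2\kappa(1/v'-v)\le2\kappa(1-vv').\qquad∎$$

### E.3 Proof of Eq. (18)

Consider the pair $(1,2)$, with covariance $C$. Flipping a bit if needed, assume $C\ge0$. If $C=0$, then $e_{12}=0$, so assume $C>0$. Write $r_{ij}$ for the correlations and $r=r_{12}\in(0,1]$.

The law $p_{12}$ exceeds $p_1\otimes p_2$ by $C$ on the two agreeing cells and falls short by $C$ on the other two. The four values of $z$ are therefore $1+v$, $1+v'$, $1-u$ and $1-u'$, with $vv'=uu'=r^2$ and $0<u'\le u\le1$. By Lemma E.1(ii),
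$$e_{12}/C\le2\kappa(1-r^2)-G(1-u)-G(1-u').\tag{20}$$

**Strong correlation.** Suppose $r^2\ge1/2$. Since $(1-u)+(1-u')\ge1-uu'=1-r^2$, Lemma E.1(i) gives
$$G(1-u)+G(1-u')\ge\kappa\min\{1,4(1-r^2)\}\ge2\kappa(1-r^2).$$
Hence $e_{12}\le0$.

**Weak correlation.** Suppose $r^2<1/2$. Then $u'\le r<3/4$, so $G(1-u')\ge\kappa$. Equation (20) gives
$$e_{12}\le\kappa C\,[1-2r^2-\Lambda(1-u)]\le\kappa(1-r^2)^2\,C\,[1-\Lambda(1-u)].\tag{21}$$
Let $P$ and $\mu$ be the masses that $p_{12}$ and $p_1\otimes p_2$ give to the cell with $z=1-u$. Then $C[1-\Lambda(1-u)]=\phi(P,\mu)$.

Consider the law $p(x_3)p(x_1\mid x_3)p(x_2\mid x_3)$. The KL divergence from $p$ to it is $c_{12}$, and it has the same one-bit marginals as $p$. Conditional means are affine in the bit $x_3$, so its $(1,2)$ covariance is $C'=\sigma_1\sigma_2r_{13}r_{23}$. It thus gives the chosen cell mass $\mu-C'$. The function $\phi(P,\cdot)$ is convex, with slope $u\le1$ at $\mu$. By data processing and Eq. (10),
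$$c_{12}\ge\phi(P,\mu-C')\ge\phi(P,\mu)-|C'|.\tag{22}$$

To bound $C'$, put $g_1=r_{13}-r\,r_{23}$ and $g_2=r_{23}-r\,r_{13}$. Making $X_1$ and $X_3$ conditionally independent given $X_2$ changes their covariance by $\sigma_1\sigma_3|g_1|$ in absolute value. It therefore changes $\Pr(X_1=1\mid x_3)$ by $\sigma_1\sigma_3|g_1|/p_3(x_3)$. Data processing and Pinsker's inequality give
$$c_{13}\ge2\sum_{x_3}\frac{(\sigma_1\sigma_3g_1)^2}{p_3(x_3)}=2\sigma_1^2g_1^2.$$
Likewise $c_{23}\ge2\sigma_2^2g_2^2$.

The ratio $C/\sigma_2^2$ is a difference of two conditional probabilities, so $r\sigma_1\le\sigma_2$. Since $(1-r^2)r_{13}=g_1+rg_2$,
$$(1-r^2)\sigma_1|r_{13}|\le\sigma_1|g_1|+\sigma_2|g_2|\le\sqrt{c_{13}+c_{23}}.$$
By symmetry, the same bound holds for $(1-r^2)\sigma_2|r_{23}|$. Multiplying the two gives $(1-r^2)^2|C'|\le c_{13}+c_{23}$. With Eqs. (21) and (22), this yields
$$e_{12}\le\kappa(1-r^2)^2(c_{12}+|C'|)\le\kappa C_2.$$
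This proves Eq. (18) and Theorem 5.3. ∎
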